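# A Converse for Asymmetric Integer-Forcing with CSIT and Parallel Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the worst-case gap to capacity of the integer-forcing rate when the transmitters know the channel and scale their lattices, as proposed by Zhu and Gastpar. For real channels with $K$ transmit antennas, $K$ streams and parallel decoding, the gap is at most $\frac K2\log\gamma_K$, where $\gamma_K$ is Hermite's constant. Our main result is that there are channels on which, at high SNR, every scaling loses at least $\frac K2\log\frac{K}{2\pi e}-o(K)$ bits. This remains true with power control and arbitrary linear precoding inside groups of $o(K/\log^5K)$ antennas. The two bounds differ asymptotically by at most $0.401$ bit per antenna.

## I. Introduction

The integer-forcing receiver [2] applies compute-and-forward [1] to a MIMO channel. It decodes $K$ integer combinations of the $K$ streams in parallel and then solves for the messages. Zhu and Gastpar [3] use Channel State Information at the Transmitters (CSIT) to scale the lattice of each stream, and they give $2\times2$ channels on which the gain is unbounded. This leaves open how close the best scaling comes to capacity in general, and whether a better use of CSIT would come closer.

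The closest earlier results concern achievability. A gap of $\frac K2\log K$ is obtained in [4], [5] by using decoded equations to cancel streams from later ones. Successive decoding can reach the sum capacity exactly [6], [7]. Joint space-time precoding of all antennas gives a constant gap without CSIT [8]. For the downlink, the optimal diagonal scaling for two users at high SNR is found in [9], and algorithms for more users appear in [10], [11]. We know of no earlier lower bound of order $K\log K$ that survives optimization over the scaling.

In this work we prove such a bound. If at most $d$ antennas are precoded jointly, the worst-case gap $\Delta$ of the rate with $K$ streams and parallel decoding satisfies

$$\frac K2\log\frac K{2\pi e}-c\Big(\frac dK\Big)^{1/5}K\log K\ \le\ \Delta\ \le\ \frac K2\log\gamma_K$$

for an absolute constant $c$. It follows, with Example 2, that $\Delta\sim\frac K2\log K$ if and only if $d=o(K)$.

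The lower bound is a first-moment argument in the tradition of Minkowski and Hlawka. The difficulty is that the scaling is chosen after the channel, and it can always make some equations easy to decode. However, the receiver needs $K$ independent equations. We show that many of them must be well separated, which gives a probability small enough for a union bound over all scalings and precoders.

Logarithms are to base 2, $\log^+x:=\max\{\log x,0\}$ and $[1:K]:=\{1,\dots,K\}$. Matrix norms are operator norms. The volume of the unit ball of $\mathbb R^j$ is $\omega_j$, with $\omega_0=1$. For an index set $J$ we write $u_J:=\prod_{k\in J}u_k$.

## II. Problem Statement

We consider a real Gaussian channel with matrix $\mathbf H\in\mathbb R^{M\times K}$ and white noise of unit variance. The $K$ transmit antennas are divided among users with $d_1,\dots,d_L$ antennas, and $d:=\max_i d_i$. There are $K$ streams of power $P$. They are sent through a precoder in

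$$\mathcal F:=\{\mathbf F=\operatorname{diag}(\mathbf F_1,\dots,\mathbf F_L):\ \mathbf F_i\in\mathbb R^{d_i\times d_i},\ \operatorname{tr}\mathbf F^T\mathbf F\le K\}.$$

Every $\mathbf F\in\mathcal F$ has $\|\mathbf F\|\le\sqrt K$ and $|\det\mathbf F|\le1$. With $\mathbf N:=\mathbf I+P\mathbf F^T\mathbf H^T\mathbf H\mathbf F$, the sum capacity under this total power constraint is $C:=\max_{\mathbf F\in\mathcal F}\frac12\log\det\mathbf N$.

Choose positive numbers $\beta_{1:K}$ and a nonsingular $\mathbf A\in\mathbb Z^{K\times K}$ with entries $a_{mk}$. Put

$$\tilde{\mathbf a}_m:=[\beta_1a_{m1},\dots,\beta_Ka_{mK}]^T,\qquad \sigma_m^2:=\tilde{\mathbf a}_m^T\mathbf N^{-1}\tilde{\mathbf a}_m.$$

The rate of [3, Thm. 3], applied to $\mathbf H\mathbf F$, is

$$R_{mIF}=\sum_k\min_m\log(\beta_k/\sigma_m).$$

With a separate fine lattice for each stream, a stream is constrained only by the equations in which it occurs [5], [7]. We allow this improvement and define

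$$u_k:=\min_{m:\,a_{mk}\ne0}\frac{\beta_k}{\sigma_m},\qquad R:=\sum_k\log^+u_k\ \ge\ R_{mIF}.\tag{1}$$

The *worst-case gap* is

$$\Delta:=\sup_{M,\mathbf H,P}\Big(C-\sup_{\mathbf F,\beta_{1:K},\mathbf A}R\Big).$$

We now give a form of the problem that does not involve $P$. Let $\mathbf H$ be square and invertible. A *configuration* consists of an invertible $\mathbf F\in\mathcal F$, a nonsingular integer matrix $\mathbf A$, and arbitrary positive numbers $\beta_{1:K},\sigma_{1:K}$. Set

$$\mathbf w_m:=\tilde{\mathbf a}_m/\sigma_m,\qquad \mathbf z_m:=\mathbf F^{-T}\mathbf w_m,\qquad \mathbf v_m:=\mathbf H^{-T}\mathbf z_m,$$

and let $\mathbf W,\mathbf V$ be the matrices with columns $\mathbf w_m,\mathbf v_m$. The configuration is *admissible* if $\|\mathbf v_m\|\le1$ for all $m$. Its *value* is $u:=u_{[1:K]}$, with $u_k$ as in (1). Let $u^*(\mathbf H)>0$ be the supremum of the values of admissible configurations.

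**Lemma 1.** *Let $\mathbf A$ be a nonsingular integer matrix and let $\beta_{1:K},\sigma_{1:K}$ be positive. Then $u\le|\det\mathbf W|$. If $\mathbf T$ is invertible and $\|\mathbf T^{-T}\mathbf w_m\|\le1$ for all $m$, then each $u_J$ is at most the product of the $|J|$ largest singular values of $\mathbf T$.*

*Proof.* Choose a set $J'$ of $|J|$ rows with $|\det\mathbf A_{J',J}|\ge1$. A nonzero term of this determinant matches each $k\in J$ to a distinct $m\in J'$ with $a_{mk}\neq0$. Hence

$$u_J\le\frac{\prod_{k\in J}\beta_k}{\prod_{m\in J'}\sigma_m}\le|\det\mathbf W_{J,J'}|.$$

This minor is at most the $|J|$-dimensional volume spanned by the $\mathbf w_m$, $m\in J'$. These vectors are images under $\mathbf T^T$ of vectors of norm at most 1. ∎

Taking $\mathbf T=\mathbf H\mathbf F$ gives $u^*(\mathbf H)\le|\det\mathbf H|$.

**Lemma 2.** *For fixed invertible $\mathbf H$, as $P\to\infty$,*

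$$\sup_{\mathbf F,\beta_{1:K},\mathbf A}R\le\frac K2\log P+\log u^*(\mathbf H)+o(1).$$

*Proof.* It suffices to consider parameters with $2^{2R}\ge P^Ku^*(\mathbf H)^2$. Let $J=\{k:u_k\ge1\}$. By Lemma 1 with $\mathbf T=\mathbf N^{1/2}$, the number $2^{2R}=u_J^2$ is at most the product of the $|J|$ largest eigenvalues of $\mathbf N$. Each eigenvalue is at most $1+PK\|\mathbf H\|^2$.

For large $P$ this forces $J=[1:K]$. It also forces the smallest eigenvalue of $\mathbf N$ to be at least $c'P$, where $c'>0$ depends only on $\mathbf H$. Thus $\mathbf F$ is invertible and $\mathbf N\preceq(1+\eta)P\mathbf F^T\mathbf H^T\mathbf H\mathbf F$, with $\eta\to0$ uniformly in the parameters. Multiplying every $\sigma_m$ by $\sqrt{(1+\eta)P}$ gives an admissible configuration of value $2^R((1+\eta)P)^{-K/2}$. ∎

## III. Channel Construction

Let $q:=(K/d)^{1/5}$. In this section we assume $q\ge q_0$, a sufficiently large absolute constant. Since $q\le K^{1/5}$, both $K$ and $K/q^2$ are then large. Define

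$$s_i:=K^{q^2i/K},\qquad \mathbf S:=\operatorname{diag}(s_1,\dots,s_K),\qquad S_j:=s_1\cdots s_j,\qquad\theta:=1+1/K,$$

with $S_0=1$. Let $\mathbf X$ be a $K\times K$ matrix of independent standard Gaussians. The channel is

$$\mathbf H:=(\mathbf S\mathbf X)^{-T},$$

so that $\mathbf v_m=\mathbf S\mathbf X\mathbf z_m$.

We call $\mathbf X$ *regular* if

$$\|\mathbf X\|\le K^2,\qquad\|\mathbf X^{-1}\|\le K^2,\qquad|\det\mathbf X|\le2\sqrt{K!}.$$

We have $\mathbb E\operatorname{tr}\mathbf X^T\mathbf X=K^2$ and $\mathbb E(\det\mathbf X)^2=K!$, so the first and third conditions fail with probability at most $K^{-2}$ and $1/4$. The norm of each row of $\mathbf X^{-1}$ is distributed as $1/|\xi|$ with $\xi$ standard Gaussian, and so exceeds $K^{3/2}$ with probability at most $K^{-3/2}$. The second condition therefore fails with probability at most $K^{-1/2}$. Hence $\mathbf X$ is regular with probability at least $1/2$.

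We use the standard estimates

$$(4/K)^{K/2}\le\omega_K\le(2\pi e/K)^{K/2},\qquad\omega_{K-j}\le(K/2)^j\omega_K.\tag{2}$$

The last one follows from $\omega_i\ge2\omega_{i-1}/i$, the volume of an inscribed double cone.

Our aim is to exclude values much above

$$\Theta:=\frac{\omega_K^2}{(2\pi)^{K/2}S_K}\,K^{164K/q}\ \ge\ \frac{K^{-K}}{S_K}.\tag{3}$$

Let $\mathbf X$ be regular. The $i$-th largest singular value of $\mathbf H\mathbf F=\mathbf S^{-1}\mathbf X^{-T}\mathbf F$ is at most $K^3/s_i$. By Lemma 1 and $s_i\ge1$, every admissible configuration satisfies

$$\|\mathbf z_m\|\le K^2,\qquad u_J\le K^{3|J|}/S_{|J|}\quad\text{for all }J.\tag{4}$$

If its value is at least $\Theta$, then Lemma 1 and (3) also give

$$|\det\mathbf F|\,|\det\mathbf V|=|\det\mathbf W|\,S_K|\det\mathbf X|\ge K^{-3K}.$$

Both factors on the left are at most 1, so

$$|\det\mathbf F|\ge K^{-3K},\qquad|\det\mathbf V|\ge K^{-3K}.\tag{5}$$

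We first reduce the transmitters' choices to a finite list. The *type* of a configuration is the tuple $(\mathbf F,\beta_{1:K},\sigma_{1:K},u_{1:K})$. It does not include $\mathbf A$.

**Lemma 3.** *There is a set $\mathcal T$ of at most $K^{2K^2/q^3}$ types, independent of $\mathbf X$, with the following properties.*

1. *Every type in $\mathcal T$ has $u\ge\Theta$ and satisfies the bounds on $u_J$ in (4).*
2. *If $\mathbf X$ is regular and $u^*(\mathbf H)>e^3\Theta$, then some admissible configuration has its type in $\mathcal T$.*

*Proof.* We begin with a net for the precoders with $|\det\mathbf F|\ge K^{-3K}$. Let $\mathcal B$ be the unit operator-norm ball in the space of block-diagonal matrices, whose dimension is at most $Kd$. Let $\delta:=K^{-q^2-6}$. Take a maximal family $\mathcal N$ of these precoders for which the sets $(\mathbf I+\delta\mathcal B)\mathbf F/\sqrt K$ are disjoint. All these sets lie in $2\mathcal B$.

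Right multiplication by $\mathbf F/\sqrt K$ has Jacobian

$$\prod_i|\det(\mathbf F_i/\sqrt K)|^{d_i}\ge|\det(\mathbf F/\sqrt K)|^d\ge K^{-4Kd},$$

because each determinant in the product is at most 1 in absolute value. Comparing volumes,

$$|\mathcal N|\le(2/\delta)^{Kd}K^{4Kd}\le K^{(q^2+11)Kd}.$$

By maximality, each such $\mathbf F$ satisfies $(\mathbf I+\delta\mathbf E)\mathbf F=(\mathbf I+\delta\mathbf E')\mathbf F'$ for some $\mathbf F'\in\mathcal N$ and $\mathbf E,\mathbf E'\in\mathcal B$. Then $\|\mathbf F(\mathbf F')^{-1}-\mathbf I\|\le3\delta$.

Now take an admissible configuration of value at least $e^3\Theta$. We modify it in three steps.

*Step 1.* Round each $\sigma_m$ up, and each $\beta_k$ down, to an integer power of $\theta$. Shrink column $k$ of $\mathbf F$ by the same factor as $\beta_k$. Then $\mathbf F$ stays in $\mathcal F$ and $\mathbf F^{-T}\tilde{\mathbf a}_m$ is unchanged, so the configuration stays admissible. The value drops by a factor of at most $\theta^{2K}\le e^2$.

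*Step 2.* By (5) we can replace $\mathbf F$ by a nearby $\mathbf F'\in\mathcal N$. This replaces $\mathbf z_m$ by $(\mathbf F(\mathbf F')^{-1})^T\mathbf z_m$, which moves $\mathbf v_m$ by at most

$$K^{q^2+2}\cdot3\delta\cdot K^2\le1/K.$$

Multiplying all $\sigma_m$ by $\theta$ restores admissibility. The value is still at least $\Theta$.

*Step 3.* Form the bipartite graph that joins equation $m$ to stream $k$ when $a_{mk}\ne0$. By (3) and (4), on each edge

$$K^{-K^2}\le\Theta K^{-3K}\le u_k\le\beta_k/\sigma_m\le\|\mathbf w_m\|\le K^3.$$

In each connected component, divide all $\beta_k$ and $\sigma_m$ by one of them. This changes no $\mathbf w_m$ and no $u_k$. Paths have fewer than $2K$ edges, so all $\beta_k,\sigma_m$ are now powers of $\theta$ in $[K^{-2K^3},K^{2K^3}]$. There are at most $K^5$ such powers.

Each $u_k$ equals $\beta_k/\sigma_m$ for some $m$. Thus $(\beta_{1:K},\sigma_{1:K},u_{1:K})$ takes at most $K^{11K}$ values. Let $\mathcal T$ consist of all types of this form that have $\mathbf F\in\mathcal N$ and property 1. By (4) it has property 2, and

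$$|\mathcal T|\le K^{(q^2+22)Kd}\le K^{2q^2Kd}=K^{2K^2/q^3}.\qquad∎$$

Next we extract many well-separated equations. Put $n:=\lceil K/q^2\rceil$ and $\rho_0:=K^{-9q}$. A sequence of $n$ vectors is *separated* if each has distance at least $\rho_0$ from the span of its predecessors.

**Lemma 4.** *If $\mathbf X$ is regular, the vectors $\mathbf z_m$ of an admissible configuration of value at least $\Theta$ contain a separated sequence.*

*Proof.* Choose the vectors greedily. If this fails, all $\mathbf z_m$ lie within $\rho_0$ of a subspace $U$ of dimension less than $n$.

Let $p:=\lceil K/q\rceil$, so that $n\le p$ and $2p\le4K/q\le K$. There are $p$ orthonormal vectors $\mathbf y$ that are supported on the first $2p$ coordinates and orthogonal to $\mathbf S\mathbf XU$. For each of them and every $m$,

$$|\mathbf y^T\mathbf v_m|\le s_{2p}\|\mathbf X\|\rho_0\le K^{4q+2-9q}\le K^{-4q}.$$

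Complete them to an orthonormal basis, and apply Hadamard's inequality to the rows of $\mathbf V$ in that basis. This gives $|\det\mathbf V|\le K^{K/2-4qp}\le K^{-7K/2}$, contradicting (5). ∎

Finally we count the candidate equations. Fix a type in $\mathcal T$. Let $\mathcal Z$ be the set of vectors $\mathbf z$ with $\|\mathbf z\|\le K^2$ such that

$$\mathbf F^T\mathbf z=[\beta_1a_1,\dots,\beta_Ka_K]^T/\sigma_m\tag{6}$$

for some $m$ and some integer vector $\mathbf a$ with $a_k=0$ whenever $\beta_k/\sigma_m<u_k$. This set does not depend on $\mathbf X$. For regular $\mathbf X$, it contains all $\mathbf z_m$ of every admissible configuration of the given type.

For a standard Gaussian vector $\boldsymbol\xi\in\mathbb R^K$, define

$$\psi(\rho):=\sup_{\mathbf y\in\mathbb R^K}\Pr(\|\mathbf y+\rho\mathbf S\boldsymbol\xi\|\le1).$$

**Lemma 5.** *For every subspace $U$ of dimension less than $n$,*

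$$\sum_{\mathbf z\in\mathcal Z:\ \operatorname{dist}(\mathbf z,U)\ge\rho_0}\psi(\operatorname{dist}(\mathbf z,U))\le K^{-3K/q}.$$

*Proof.* Cover $[\rho_0,K^2]$ by at most $K^2$ intervals $[\rho,\theta\rho)$ with $\rho\ge\rho_0$. Fix one of them and put $b_j:=\rho^jS_j$.

*The probability of one vector.* Bounding the density of the last $K-j$ coordinates gives

$$\psi(r)\le\omega_{K-j}(\sqrt{2\pi}\,r)^{j-K}S_j/S_K,\qquad0\le j\le K.$$

By (2), for all $r\ge\rho$,

$$\psi(r)\le\frac{\omega_K}{(2\pi)^{K/2}\rho^KS_K}\ \min_{0\le j\le K}K^{2j}b_j.\tag{7}$$

*The number of vectors.* The ball of radius $K^2$ in $U$ has a $(\rho/K)$-net of size at most

$$(1+2K^3/\rho)^n\le K^{10qn}\le K^{20K/q}.$$

So the points of $\mathcal Z$ within distance $\theta\rho$ of $U$ are covered by $K^{20K/q}$ balls of radius $\theta^2\rho$.

Fix one such ball, let $\mathcal E$ be its image under $\mathbf F^T$, and fix $m$. Two distinct points of the form (6) differ by at least $u_k$ in some coordinate $k$. The translates of the box $\mathcal Q:=\prod_k[0,u_k]$ by these points therefore have disjoint interiors. Hence at most $\operatorname{Vol}(\mathcal E+\mathcal Q)/u$ of the points lie in $\mathcal E$.

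Adding a segment to a convex body increases its volume by the length of the segment times the volume of the projection along it. By induction,

$$\operatorname{Vol}(\mathcal E+\mathcal Q)=\sum_{J\subseteq[1:K]}u_J\operatorname{Vol}_{K-|J|}(\mathcal E_J),$$

where $\mathcal E_J$ is the projection of $\mathcal E$ onto the coordinates outside $J$.

Let $j=|J|$. The Gram matrix of the $K-j$ columns of $\mathbf F$ outside $J$ has trace at most $K$. By the AM–GM inequality its determinant is at most $e^j$. Therefore

$$\operatorname{Vol}_{K-j}(\mathcal E_J)\le e^{j/2}\omega_{K-j}(\theta^2\rho)^{K-j}\le e^2K^j\omega_K\rho^{K-j}.$$

Now use (4) and $\binom Kj\le K^j$, and sum over the balls and over $m$. The number of points of $\mathcal Z$ within distance $\theta\rho$ of $U$ is at most

$$e^2K^{1+20K/q}\,\frac{\omega_K\rho^K}{u}\sum_{j=0}^K\frac{K^{5j}}{b_j}.\tag{8}$$

*Combining the two.* Multiply (7) by (8). For the $j$-th term of (8), use the better of the indices $0$ and $j$ in (7). Since $u\ge\Theta$, the interval contributes at most

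$$e^2K^{1-144K/q}\sum_{j=0}^K\min\{K^{5j}/b_j,\ K^{7j}\}.$$

If $j<20K/q$, the summand is at most $K^{140K/q}$. If $j\ge20K/q$, then

$$b_j\ge K^{-9qj+q^2j^2/(2K)}\ge K^{qj}\ge K^{5j},$$

and the summand is at most 1. The total over all intervals is at most $e^2K^3(K+1)K^{-4K/q}\le K^{-3K/q}$. ∎

## IV. Bounds on the Worst-Case Gap

We first show what scaling alone guarantees. Hermite's constant $\gamma_K$ is the least number such that every lattice in $\mathbb R^K$ of covolume $v$ has a nonzero vector of squared norm at most $\gamma_Kv^{2/K}$.

**Theorem 1.** *For every $\mathbf H$, $P$ and $\mathbf F\in\mathcal F$ there are $\beta_{1:K}$ and $\mathbf A$ for which every stream has nonnegative rate and*

$$R_{mIF}\ge\frac12\log\det\mathbf N-\frac K2\log\gamma_K.$$

*In particular $\Delta\le\frac K2\log\gamma_K$.*

*Proof.* Let $\mathbf g_1,\dots,\mathbf g_K$ be the columns of $\mathbf N^{-1/2}$. Starting from $\Lambda_0=\{\mathbf0\}$, define

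$$\beta_k:=\max\{t\ge0:\operatorname{dist}(t\mathbf g_k,\Lambda_{k-1})\le1\},\qquad\Lambda_k:=\Lambda_{k-1}+\mathbb Z\beta_k\mathbf g_k.$$

The maximum exists because the distance is continuous in $t$ and tends to infinity. Also $\beta_k\ge1$, because $\|\mathbf g_k\|\le1$.

Subtracting from $\beta_k\mathbf g_k$ its nearest point in $\Lambda_{k-1}$ gives row $k$ of a triangular integer matrix $\mathbf A$ with unit diagonal, and $\sigma_k\le1$. So stream $k$ has rate at least $\log\beta_k\ge0$.

By maximality and continuity, $\operatorname{dist}(t\mathbf g_k,\Lambda_{k-1})\ge1$ whenever $|t|\ge\beta_k$. Considering the last nonzero coefficient shows that every nonzero vector of $\Lambda_K$ has norm at least 1. The covolume of $\Lambda_K$, which is $\prod_k\beta_k/\sqrt{\det\mathbf N}$, is therefore at least $\gamma_K^{-K/2}$. ∎

The shortest vectors of $\Lambda_K$ span $\mathbb R^K$, so this lattice is well-rounded. The existence of well-rounded lattices in orbits of diagonalizable groups is known by topological methods [12], [13, Thm. 1.6]. The direct proof above follows the classical idea of building a lattice layer by layer [14, Ch. 6].

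We now state the main result.

**Theorem 2.** *There is an absolute constant $c$ with the following property. For every division of $K$ antennas into groups of size at most $d\le K$, there are an invertible $\mathbf H\in\mathbb R^{K\times K}$ and a number $P_0$ such that*

$$R\le\frac12\log\det(\mathbf I+P\mathbf H^T\mathbf H)-\frac K2\log\frac K{2\pi e}+c\Big(\frac dK\Big)^{1/5}K\log K$$

*for all $P\ge P_0$, all $\mathbf F\in\mathcal F$, all positive $\beta_{1:K}$ and all nonsingular integer $\mathbf A$.*

*Proof.* Take $c:=\max\{q_0,165\}$. We will use

$$\frac K2\log P+\log|\det\mathbf H|\le\frac12\log\det(\mathbf I+P\mathbf H^T\mathbf H).\tag{9}$$

If $q<q_0$, the error term is at least $K\log K$. The claim then holds for any invertible $\mathbf H$, by Lemma 2, (9) and $u^*(\mathbf H)\le|\det\mathbf H|$. So assume $q\ge q_0$ and use the channel of Section III.

Fix a type in $\mathcal T$ and a separated sequence $\mathbf z^{(1)},\dots,\mathbf z^{(n)}$ in its set $\mathcal Z$. Let $\mathbf e_i$ be its orthonormal Gram–Schmidt vectors, and let $\rho_i$ be the distance of $\mathbf z^{(i)}$ from the span of its predecessors. The vectors $\mathbf X\mathbf e_i$ are independent standard Gaussians. Moreover, $\mathbf S\mathbf X\mathbf z^{(i)}$ equals $\rho_i\mathbf S\mathbf X\mathbf e_i$ plus a function of $\mathbf X\mathbf e_1,\dots,\mathbf X\mathbf e_{i-1}$. Hence

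$$\Pr\big(\|\mathbf S\mathbf X\mathbf z^{(i)}\|\le1\text{ for all }i\big)\le\prod_{i=1}^n\psi(\rho_i).$$

This probability is not conditioned on regularity.

Sum over $\mathbf z^{(n)}$, then over $\mathbf z^{(n-1)}$, and so on, using Lemma 5 each time. Then sum over $\mathcal T$. The probability that $\mathbf S\mathbf X$ maps some separated sequence of some type into the unit ball is at most

$$K^{2K^2/q^3}\,K^{-3nK/q}\le K^{-K^2/q^3}<1/2.$$

So there is a regular $\mathbf X$ for which this does not happen. By Lemmas 3 and 4, its channel has $u^*(\mathbf H)\le e^3\Theta$.

We have $1/S_K=|\det\mathbf H|\,|\det\mathbf X|$ and $|\det\mathbf X|\le2\sqrt{K!}\le K(K/e)^{K/2}$. With (2) and (3), this gives

$$u^*(\mathbf H)\le e^3K^{1+164K/q}\,(2\pi e/K)^{K/2}\,|\det\mathbf H|.$$

Lemma 2 and (9) complete the proof. ∎

Since $\mathbf I\in\mathcal F$, the first term in Theorem 2 is at most $C$. This gives the lower bound on $\Delta$ stated in the introduction. Both theorems also apply to the scheme exactly as given in [3], with $\mathbf F=\mathbf I$ and rate $R_{mIF}$, measured against $\frac12\log\det(\mathbf I+P\mathbf H^T\mathbf H)$.

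**Remark 1.** The best lattice packing density in $\mathbb R^K$ is $\delta_K=\omega_K(\gamma_K/4)^{K/2}$. For $d=o(K/\log^5K)$, the two theorems give

$$-o(1)\ \le\ \frac\Delta K-\frac12\log\frac K{2\pi e}\ \le\ 1+\frac{\log\delta_K}K+o(1).$$

The Kabatiansky–Levenshtein bound $\delta_K\le2^{-(0.599+o(1))K}$ [15] makes the right side at most $0.401+o(1)$. So power control, separate fine lattices and precoding in such groups together reduce the worst-case gap of [3] by at most this amount per antenna.

We do not determine the linear term of $\Delta$ exactly. Raising our lower bound by $\epsilon K$, for any fixed $\epsilon>0$, would prove $\delta_K\ge2^{-(1-\epsilon)K-o(K)}$. The known lower bounds on $\delta_K$ exceed $2^{-K}$ only by polynomial factors [16].

**Remark 2.** Theorem 2 bounds the rate expression (1). It does not cover successive decoding, more streams than antennas, or precoding across time. The channels are ill-conditioned and the constant $c$ is large, so the theorem is an asymptotic worst-case statement.

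## V. Examples

**Example 1: Two single-antenna users.**

Here Theorem 1 is exactly tight. Let $\mathbf H^{-T}$ have two unit columns at an angle of $60^\circ$, so that $|\det\mathbf H|=2/\sqrt3=\gamma_2$. Write $\mathbf F=\operatorname{diag}(f_1,f_2)$, with $|f_1f_2|\le1$. Each vector $\mathbf z_m=[x,y]^T$ of an admissible configuration satisfies

$$1\ge x^2+xy+y^2\ge|xy|.$$

If some equation involves both streams, then $u_1u_2\le|f_1x|\,|f_2y|\le1$. Otherwise each equation involves a single stream, and $u_k\le|f_k|$. In both cases the value is at most 1. Lemma 2 and Theorem 1 give

$$\Delta=\log(2/\sqrt3)\approx0.208\text{ bit}.$$

This is a real uplink analogue of the two-user downlink calculation in [9].

**Example 2: One user with many antennas.**

We show that some restriction on $d$ is necessary. Let $\mathbf F$ achieve $C$, let $\mathbf G:=\mathbf N^{-1/2}$, and number the streams so that a user with $d$ antennas comes last. Multiplying this user's precoder on the right by an orthogonal matrix preserves $\det\mathbf N$. It has the same effect on every $\sigma_m$ as multiplying the last $d$ columns of $\mathbf G$ by that matrix. By a singular value decomposition, we can arrange that these columns become mutually orthogonal after projection away from the span of the first $K-d$ columns.

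For the last $d$ columns, choose $\beta_k$ so that the scaled projections have length 1. For the first $K-d$ columns, choose $\beta_k$ so that their Gram–Schmidt lengths are $1/\sqrt K$. Then

$$\sum_k\log\beta_k=C-\frac{K-d}2\log K.$$

Reduce scaled column $m$ against the first $\min\{m-1,K-d\}$ scaled columns by nearest-plane rounding [17]. This leaves a component of at most $1/(2\sqrt K)$ in each of their Gram–Schmidt directions. We obtain a triangular $\mathbf A$ with unit diagonal and $\sigma_m^2\le5/4$ for all $m$. Hence

$$\Delta\le\frac{K-d}2\log K+\frac K2\log\frac54.$$

Together with Theorems 1 and 2 and $\gamma_K=O(K)$, this shows that $\Delta\sim\frac K2\log K$ as $K\to\infty$ if and only if $d/K\to0$. Precoding lowers the leading term of the worst-case gap exactly when one user controls a positive fraction of the antennas.
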